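# A Covering Proof of the Structure Theorem for Inductive Inference

Claude

*Autonomous unpublished manuscript*

This article gives a short, elementary proof of Pomatto and Sandroni's Structure Theorem. The theorem concerns a finitely additive probability on infinite binary sequences that gives positive weight to each of countably many deterministic laws. Such a probability is inductive in the senses of Hume and Goodman exactly when it is σ-additive on the algebra generated by the finite histories and the individual laws. The proof rests on one finite cover of the space of sequences and uses no extension theorem. Under the same assumptions, it also gives an exact formula for the failure of σ-additivity on that algebra.

**1. Introduction.** An agent who has watched a pattern persist for a long time can ask two questions. Do the data obey a law at all? If they do, which one? Pomatto and Sandroni (2018) call the agent's beliefs *inductive* if, along every sequence of data that obeys a law, her doubt about both answers vanishes.

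Their central result, the Structure Theorem, identifies the inductive beliefs. Suppose that there are countably many laws, each with positive prior probability. Then a finitely additive probability is inductive if and only if it is σ-additive on the events that can be built from finitely many observations and finitely many laws.

The substantial half of the theorem is that induction implies σ-additivity. The original proof of this half, which is the only one I know of, has four parts. It establishes a normal form for the events in question (their lemma 2, which they relate to Al-Najjar, Pomatto, and Sandroni 2014). It invokes a consequence of compactness, that every finitely additive probability is σ-additive on the algebra generated by the finite histories. It applies Carathéodory's extension theorem to obtain a second measure. Finally, it uses the normal form to show that the two measures agree.

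This article applies compactness directly to the agent's own beliefs. The normal form, the extension theorem, and the comparison of measures all become unnecessary, and no σ-algebra enters the proof. Only two textbook facts are needed, and each is proved below in a few lines.

The theorem is Pomatto and Sandroni's, and so is the opening step of the proof, which merges the two forms of induction into one condition (their remark 2). For the implication from σ-additivity to induction, they refer to Kelly (1996). Combining errors of size $\varepsilon 2^{-k}$ with a finite subcover is a classical device. It goes back to Borel's treatment of length (see Billingsley 1995, secs. 1–2), and a close relative underlies Marczewski's (1953) theory of compact measures. The contribution here is a choice of cover that lets this device prove the theorem outright.

The theorem belongs to the debate on Bayesian convergence to the truth in Belot (2013) and Elga (2016). Later work by Nielsen (2021), Khan, Pedersen, and Stinchcombe (2026), and Li (2026) studies a different requirement on finitely additive beliefs, namely, convergence to the truth for every Borel event. None of those results is used here.

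**2. Basic Concepts and Results**

*2.1. Laws and Coherence.* The framework and terminology are those of Pomatto and Sandroni (2018). A *path* is an element of $\Omega=\{0,1\}^\infty$. For $t\ge 0$, the *finite history* $\omega^t$ consists of all paths that agree with $\omega$ through period $t$. A set $A\subseteq\Omega$ is fixed. Its members are *laws*, and the other paths are *nonlaws*.

Let $\Sigma$ be an algebra containing the set $A$, the finite histories, and the singletons $\{\omega\}$ with $\omega\in A$. A *coherent view of the world* is a finitely additive probability $P$ on $\Sigma$.

> **Assumption 1.** There are at most countably many laws.

> **Assumption 2.** Each law $\omega$ satisfies $P(\{\omega\})>0$.

Pomatto and Sandroni also assume that $P(A^c)>0$ and that each finite history meets both $A$ and $A^c$. Neither condition is needed below.

*2.2. Induction and σ-Additivity.* By assumption 2, the conditional probabilities in the next definition are well defined.

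> **Definition 1.** Call $P$ *inductive in the sense of Hume* when
> $$\lim_{t\to\infty}P(A\mid\omega^t)=1\quad\text{for all }\omega\in A, \tag{1}$$
> and *inductive in the sense of Goodman* when
> $$\lim_{t\to\infty}P(\{\omega\}\mid A\cap\omega^t)=1\quad\text{for all }\omega\in A. \tag{2}$$
> Call it *inductive* when both conditions hold.

Write $\bar\Sigma$ for the algebra generated by the finite histories and the singletons of laws. Each of its members is a Boolean combination of finitely many of these generators. The view $P$ is *σ-additive on* $\bar\Sigma$ if $P(\bigcup_n B_n)=\sum_n P(B_n)$ whenever $B_1,B_2,\dots$ are disjoint members of $\bar\Sigma$ whose union is in $\bar\Sigma$.

The two textbook facts are the following. As usual, $E_n\downarrow\varnothing$ means that the sets $E_n$ decrease and have empty intersection.

> **Proposition 1.** $P$ is σ-additive on $\bar\Sigma$ if and only if $P(E_n)\to0$ whenever $E_n\downarrow\varnothing$ in $\bar\Sigma$.

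> **Proposition 2 (compactness).** If each path $\omega$ is assigned a finite history $h(\omega)$ containing it, then finitely many of the sets $h(\omega)$ cover $\Omega$.

**3. The Characterization of Induction.** The result to be proved is the following.

> **The Structure Theorem** (Pomatto and Sandroni 2018). Under assumptions 1 and 2, the inductive coherent views of the world are exactly those that are σ-additive on $\bar\Sigma$.

The complete proof is in the appendix. To see the idea, think of $\omega^t\setminus\{\omega\}$ as the set of *rivals* of the law $\omega$ that survive $t$ observations. A view is inductive precisely when, for each law, the prior probability of its surviving rivals tends to zero. This is the continuity condition of proposition 1 for one special sequence per law. The task is to show that these special sequences control all the others.

So take events $E_n\downarrow\varnothing$ in $\bar\Sigma$, and stop along each path after finitely many observations. Along a nonlaw, stop once the data refute some $E_n$. Along the $k$th law, stop once the surviving rivals have probability at most $\varepsilon2^{-k}$. Finitely many of the resulting histories cover all paths. For large $n$, therefore, nothing is left in $E_n$ except surviving rivals of finitely many laws, and their total probability is at most $\varepsilon$.

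**4. Extensions.** The same argument says something about views that are not inductive. Define the *residual doubt* about a law $\omega$ as
$$d(\omega)=\lim_{t\to\infty}P(\omega^t\setminus\{\omega\}).$$
The limit exists by monotonicity. Along $\omega$, the posterior odds against $\omega$ converge to $d(\omega)/P(\{\omega\})$.

> **Remark 1.** Under assumptions 1 and 2, every coherent view of the world satisfies
> $$\sup\Big[P\Big(\bigcup_n B_n\Big)-\sum_n P(B_n)\Big]=\sum_{\omega\in A}d(\omega),$$
> where the supremum is over disjoint sequences in $\bar\Sigma$ with union in $\bar\Sigma$.

Thus, the amount by which σ-additivity can fail on $\bar\Sigma$ equals the total residual doubt. The Structure Theorem corresponds to the case in which both sides vanish.

Pomatto and Sandroni note that assumption 2 can be relaxed by restricting attention to laws of positive probability. The covering proof handles this version too, with the restriction applied both to definition 1 and to the generators of the algebra.

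> **Remark 2.** Keep assumption 1, drop assumption 2, and let $A_+$ be the set of laws with positive probability. The limits in (1) and (2) equal 1 for all $\omega\in A_+$ if and only if $P$ is σ-additive on the algebra generated by the finite histories and the singletons of paths in $A_+$.

## Appendix

**Proof of the Structure Theorem.** For every law $\omega$,
$$P(A\mid\omega^t)\,P(\{\omega\}\mid A\cap\omega^t)=\frac{P(\{\omega\})}{P(\{\omega\})+P(\omega^t\setminus\{\omega\})}. \tag{A1}$$
The two factors on the left lie in $[0,1]$, so both tend to 1 exactly when their product does. Hence, $P$ is inductive if and only if
$$P(\omega^t\setminus\{\omega\})\to0\quad\text{for every }\omega\in A. \tag{A2}$$
Since $\omega^t\setminus\{\omega\}\downarrow\varnothing$ in $\bar\Sigma$, σ-additivity on $\bar\Sigma$ implies (A2).

Conversely, assume (A2). Let $E_n\downarrow\varnothing$ in $\bar\Sigma$, let $\varepsilon>0$, and number the laws $k=1,2,\dots$. To each path $\omega$ assign a history $h(\omega)=\omega^t$, choosing $t$ as follows.

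(a) If $\omega$ is the $k$th law, use (A2) to choose $t$ with $P(\omega^t\setminus\{\omega\})\le\varepsilon2^{-k}$.

(b) If $\omega$ is a nonlaw, take $m$ with $\omega\notin E_m$. The event $E_m$ is built from finitely many histories and finitely many laws. Choose $t$ so large that $\omega^t$ lies inside or outside each of these histories and contains none of these laws. Membership in $E_m$ is then constant on $\omega^t$, so $\omega^t$ is disjoint from $E_m$.

By compactness, there is a finite set of paths $F$ with $\Omega=\bigcup_{\omega\in F}h(\omega)$. Because $E_n\downarrow\varnothing$ and $F$ is finite, for all large $n$ the event $E_n$ is disjoint from $F$ and, by (b), from $h(\omega)$ for every nonlaw $\omega\in F$. For such $n$,
$$E_n\subseteq\bigcup_{\omega\in F\cap A}\big(h(\omega)\setminus\{\omega\}\big). \tag{A3}$$
This union is finite, so finite additivity and (a) give $P(E_n)\le\sum_k\varepsilon2^{-k}\le\varepsilon$. Hence, $P(E_n)\to0$, and $P$ is σ-additive on $\bar\Sigma$ by proposition 1. QED

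**Proofs of the Remaining Results**

*Proof of Proposition 1.* Let $B_1,B_2,\dots$ be disjoint sets in $\bar\Sigma$ with union $B\in\bar\Sigma$, and put $E_n=B\setminus\bigcup_{j<n}B_j$. Then $E_n\downarrow\varnothing$ in $\bar\Sigma$, and finite additivity gives
$$P(B)-\sum_nP(B_n)=\lim_nP(E_n). \tag{A4}$$
Every sequence $E_n\downarrow\varnothing$ in $\bar\Sigma$ arises in this way, from $B_n=E_n\setminus E_{n+1}$. So the left side of (A4) always vanishes if and only if the right side always does. QED

*Proof of Proposition 2.* Call a finite history *bad* if it cannot be covered by finitely many of the assigned histories. A history is the union of its two one-period continuations, so a bad history has a bad continuation. If $\Omega$ were bad, following bad continuations would produce a path $\omega$ with $\omega^t$ bad for every $t$. But one of these histories is $h(\omega)$, which covers itself. QED

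*Proof of Remark 1.* By (A4), the supremum equals that of $\lim_nP(E_n)$ over sequences $E_n\downarrow\varnothing$ in $\bar\Sigma$. Repeat the covering argument, this time choosing $t$ in (a) so that $P(\omega^t\setminus\{\omega\})\le d(\omega)+\varepsilon2^{-k}$. Then (A3) gives $\lim_nP(E_n)\le\sum_{\omega\in A}d(\omega)+\varepsilon$, and $\varepsilon$ is arbitrary.

For the reverse inequality, take a finite set $L\subseteq A$, and put $E_n=\bigcup_{\omega\in L}(\omega^n\setminus\{\omega\})$. Then $E_n\downarrow\varnothing$ in $\bar\Sigma$. The union is disjoint for large $n$, so $\lim_nP(E_n)=\sum_{\omega\in L}d(\omega)$. Now take the supremum over $L$. QED

*Proof of Remark 2.* Identity (A1) holds as written for each $\omega\in A_+$. From (A2) onward, the proof of the Structure Theorem applies with $A_+$ in place of $A$ and with the smaller algebra in place of $\bar\Sigma$. Paths outside $A_+$ are treated as in (b), and the proof of proposition 1 is valid for any algebra. QED
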